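# Decorated graphons imitate triadic closure over exponentially long horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

A decorated graphon lets the edge time series of a temporal network evolve independently given latent node variables, which appears to exclude triadic closure. We ask how many snapshots are needed to see this exclusion in data when the graphon is unrestricted. For closure of strength $\gamma$ acting on Gaussian tie strengths, we show that a level-$\alpha$ test based on $n$ nodes and $T$ snapshots has power at most $e^{C\gamma^2}\alpha+Te^{-n^2/(C\gamma^2)}$. Closure of bounded strength therefore cannot be detected consistently until $T$ is exponential in $n^2$. When the strengths are observed, both limits are sharp. We construct tests, valid under every decorated graphon, that are consistent with two snapshots when $\gamma\to\infty$, and for bounded $\gamma$ once $\log T$ exceeds a multiple of $n^2/\gamma^2$. The main tool is a decomposition of a Gaussian symmetric matrix, up to an exponentially small error, into a Wishart matrix and an independent remainder. We also transfer the impossibility result, over shorter horizons, to binary autoregressive networks in which closure acts on the observed edges.

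## 1 Introduction

Contact studies typically follow a modest number of individuals over many time steps, and find that people with a common contact tend to meet. Existing ties may cause new ones, a mechanism known as triadic closure (Granovetter, 1973). Alternatively, all ties may reflect unobserved traits of the individuals. The decorated graphon model of Dufour and Olhede (2026) is a very general form of the second explanation. Its authors identify closure as an effect that it cannot express, and propose it as a baseline for richer models such as that of Chang et al. (2024). A baseline is informative only if data can reject it. Since every snapshot brings new triangles, one would expect a long observation window to do so.

Existing results do not settle the question. Dano et al. (2026) and Gao and Niu (2026) identify closure effects in the presence of fixed effects that are constant in time, whereas a decorated graphon allows arbitrary time variation. Shalizi and Thomas (2011) show that latent homophily confounds contagion between node outcomes, and Ver Steeg and Galstyan (2011) derive Bell-type inequalities that can exclude it. Hutter (2022) tests whether an exchangeable sequence is i.i.d. Closest to our lower bounds, Bresler et al. (2023) approximate a high-dimensional latent feature graph by a graph with added triangles, and Chételat and Wells (2019) give non-Gaussian approximations of Wishart matrices. Both concern a single graph or matrix, and do not control the error accumulated over a long sequence of snapshots.

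We determine when the entire class of decorated graphons can be rejected against closure on Gaussian tie strengths. Contrary to the expectation above, evidence does not accumulate with time. A test that is valid for all decorated graphons has power at most $e^{C\gamma^2}$ times its level, up to a negligible term, until $\log T$ is of order $n^2/\gamma^2$. We complement this with two tests showing that neither the restriction on $\gamma$ nor the restriction on $T$ can be removed.

Our proof embeds the $n$ observed nodes in a population of $N\asymp n^2/\gamma^2$ nodes. Sampling from a population with replacement is a decorated graphon, and it agrees with sampling without replacement unless a node is drawn twice. This step is classical (Diaconis and Freedman, 1980; Volfovsky and Airoldi, 2016), and its cost does not depend on $T$. The difficulty is that the unsampled nodes also close triangles, adding a Wishart matrix to every snapshot. We cancel this matrix almost exactly with independent noise.

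The exponential horizon is proved for closure acting on strengths that are not themselves changed by closure. For recursive binary models we obtain a shorter horizon. Section 2 defines the testing problem, Section 3 states the general results, and Section 4 applies them to three models. Section 5 discusses limitations. All proofs are in the supplement.

## 2 From Triadic Closure to a Testing Problem

We observe an array $A=(A_{ij})_{i<j\le n}$ with entries in a standard Borel space $\mathcal K$. For binary temporal networks, $\mathcal K=\{0,1\}^T$ and $A^t$ is the snapshot at time $t$. Arrays indexed by pairs are regarded as symmetric matrices with zero diagonal.

**Definition 2.1 (Decorated graphon).** A decorated graphon is a symmetric Borel map $W:[0,1]^2\to\mathcal P(\mathcal K)$. We write $Q_W$ for the law of $A$ when $\xi_1,\dots,\xi_n$ are i.i.d. uniform and, given these, the $A_{ij}\sim W(\xi_i,\xi_j)$ are independent.

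We impose no smoothness or stationarity, and $W$ may depend on $n$ and $T$. A uniform variable can encode a whole trajectory, so dynamic blockmodels and dynamic latent space models with independently evolving nodes are included.

For a test $\phi$ with values in $[0,1]$, write $P\phi$ for its expectation under a law $P$. Its size, and the risk of testing against $P$, are

$$\alpha(\phi)=\sup_W Q_W\phi,\qquad \mathcal R(P)=\inf_\phi\{\alpha(\phi)+P(1-\phi)\}.$$

A consistent test exists when $\mathcal R(P)\to0$. No test improves on a coin toss when $\mathcal R(P)\to1$.

Every exchangeable array on infinitely many nodes is a mixture of decorated graphons (Aldous, 1981; Hoover, 1979). Closure models escape this representation because their laws for different $n$ are not consistent under subsampling. We express closure through the average over common contacts,

$$\Gamma(M)_{ij}=\frac1n\sum_{k}M_{ik}M_{jk}\quad(i\ne j),\qquad \Gamma(M)_{ii}=0 .$$

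This is the scaling used in the transitivity model of Chang et al. (2024).

## 3 A General Framework for Imitating and Refuting Closure

### 3.1 Assumption on the Closure Mechanism

**Assumption 1 (Closure on tie strengths).** The strengths $E_{ij}=(E^t_{ij})_{t\le T}$ are i.i.d. $N(0,\Sigma)$ over pairs, with $\Sigma_{tt}=1$ and $\Sigma\preceq\lambda I$. For some $\gamma>0$, the closure signals are

$$S^t_{ij}=Z^t_{ij}+\gamma\,\Gamma(E^t)_{ij},\tag{1}$$

where the $Z^t_{ij}$ are i.i.d. $N(0,1)$. The latents $\xi_i$ are i.i.d. uniform, and $E,Z,\xi$ are independent. Given these, the $A_{ij}$ are independent with laws $\Pi(\xi_i,\xi_j,E_{ij},S_{ij})$, for a Markov kernel $\Pi$ that is symmetric in its first two arguments.

The bound on $\Sigma$ holds for any stationary process with bounded spectral density. The kernel $\Pi$ is arbitrary, so edges may have memory, periodicity and community structure.

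### 3.2 Imitation by Decorated Graphons

**Theorem 3.1.** *There is a universal constant $C$ with the following property. Let $P$ satisfy Assumption 1, with $n\ge2$ and $C\lambda^2\gamma^2\le n$. Then there is a mixture $Q$ of the laws $Q_W$ such that, for every test $\phi$,*

$$P\phi\le \exp(C\lambda^2\gamma^2)\,Q\phi+T\exp\Big(-\frac{n^2}{C\lambda^2\gamma^2}\Big).\tag{2}$$

*In particular, (2) holds with $\alpha(\phi)$ in place of $Q\phi$, and*

$$\mathcal R(P)\ge e^{-C\lambda^2\gamma^2}\big(1-Te^{-n^2/(C\lambda^2\gamma^2)}\big).$$

The bound (2) has two components. The multiplicative factor accounts for drawing some member of the population twice, and is paid once for the whole window. The additive term is the error in cancelling the unsampled nodes. It is paid at every snapshot, but is exponentially small. When $\Pi$ ignores the latents, $Q$ is a mixture of blockmodels with $O(n^2/\gamma^2)$ blocks.

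**Remark 3.1 (Closure is plainly visible).** Suppose that $(E,S)$ is observed. Given $E$, the least squares estimator of $\gamma$ in (1) has variance $1/\sum_{t,i<j}\Gamma(E^t)_{ij}^2$, and the sum has mean of order $nT$. Thus the parametric model can be fitted with great precision in the same regime where a latent variable explanation cannot be excluded.

If the strengths have a non-zero mean, closure also favors nodes of high degree. Node effects absorb this additional term.

**Proposition 3.1.** *Let $\Sigma=I$, and replace (1) by*

$$S^t_{ij}=Z^t_{ij}+\eta^t_i+\eta^t_j+\frac\gamma n\sum_{k\ne i,j}(\theta+E^t_{ik})(\theta+E^t_{jk}),$$

*where $\theta\in\mathbb R$ and the $\eta_i^t$ are further independent $N(0,\sigma^2)$ variables, $\sigma>0$. Then Theorem 3.1 holds with $\lambda^2=1+\theta^2/\sigma^2$ and a larger universal $C$.*

### 3.3 Refutation of the Decorated Graphon

Both of our tests use one property of $Q_W$. Given the latents and edges of a set of nodes, the connections of the remaining nodes to that set are i.i.d.

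The first test uses two binary snapshots. Let $J$ consist of the last $m=\lfloor n/2\rfloor$ nodes and $I$ of the others. Fix $p\in[0,1]$, let $R_{ij}=A^1_{ij}-p$, and define for $k\in J$

$$y_k=\big(R_{ik}R_{jk}-n^{-1}A^2_{ij}\big)_{i<j\in I},\qquad U=\sum_{k\ne l}\langle y_k,y_l\rangle,\qquad V=\sum_{k\neq l}\langle y_k,y_l\rangle^2 .$$

Under any decorated graphon, $U$ has non-negative mean. Strong closure makes it negative under the following condition.

**Assumption 2 (Homogeneous start).** The pairs $(A^1_{ij},H_{ij})$ are i.i.d. with a fixed law. Here $\mathbb EA^1_{ij}=p$, and $H_{ij}$ is centered, sub-Gaussian and positively correlated with $A^1_{ij}$. Given these pairs, the $A^2_{ij}$ are independent Bernoulli variables with means $\Psi(u_{ij}+\gamma\Gamma(H)_{ij})$. The variable $u_{ij}$ is a fixed function of $(A^1_{ij},H_{ij})$, and $\Psi$ is fixed, with $\Psi'>0$ and $\Psi',\Psi''$ bounded.

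**Theorem 3.2.** *For $n\geq4$ and $x>0$, the test that rejects when $U<-x\sqrt V-x^2n^2$ has size at most $11/x$. Under Assumption 2, if $\gamma\to\infty$ and $\gamma=o(\sqrt n)$, the test with $x=\gamma^{1/4}$ is consistent.*

The second test applies when $A_{ij}=(E_{ij},S_{ij})$. Let $w_k=(\gamma E^t_{1k}E^t_{2k}/n)_{t\le T}$ and $b=2\sqrt{\log T}$. We reject when

$$\Big\|S_{12}-\sum_{k=3}^nw_k\Big\|_\infty\le b\qquad\text{and}\qquad\|w_n-w_k\|_\infty>2b\ \text{ for all }3\le k<n.\tag{3}$$

In words, node $n$ is needed to explain the signal $S_{12}$, and no other observed node could have taken its place.

**Theorem 3.3.** *For $n\ge4$, the test (3) has size at most $(\log n)/(n-3)+1/n$. Suppose that Assumption 1 holds with $\Sigma\succeq\lambda^{-1}I$, and that $\log T\ge256\lambda^2n^2/\gamma^2$. Then its power is at least $1-2/T-n\exp(-c\sqrt T)$, for a universal $c>0$.*

## 4 Example Applications

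Throughout this section $n\to\infty$, $\lambda$ is fixed, and $\gamma=o(\sqrt n)$. We write $T_*=\exp\{n^2/(2C\lambda^2\gamma^2)\}$, with $C$ from Theorem 3.1.

### 4.1 Weighted Edge Variables

Suppose that $A_{ij}=(E_{ij},S_{ij})$ and $\lambda^{-1}I\preceq\Sigma\preceq\lambda I$. The indicators of $E^1_{ij}>0$ and $S^1_{ij}>0$ satisfy Assumption 2 with $H=E^1$. Theorems 3.1–3.3 therefore give the following classification.

**Corollary 4.1.**

1. *If $T\le T_*$ and $\gamma\to0$, then $\mathcal R(P)\to1$.*
2. *If $T\le T_*$ and $\gamma$ is bounded, then $\liminf\mathcal R(P)>0$.*
3. *If $\gamma\to\infty$, then $\mathcal R(P)\to0$.*
4. *If $\log T\ge256\lambda^2n^2/\gamma^2$, then $\mathcal R(P)\to0$.*

For bounded $\gamma$, the number of snapshots needed to refute the decorated graphon model is thus $\exp\{\Theta(n^2/\gamma^2)\}$.

### 4.2 Dynamic Probit Case

Let $A^0=S^0=0$ and

$$A^t_{ij}=\mathbf 1\{\mu_t(\xi_i,\xi_j,A^{t-1}_{ij})+E^t_{ij}+S^{t-1}_{ij}>0\},$$

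with arbitrary functions $\mu_t$ that are symmetric in the latents. This binary model satisfies Assumption 1, so parts 1 and 2 of Corollary 4.1 hold for it.

Suppose also that $T\geq2$, that $\mu_1,\mu_2,\Sigma_{12}$ are fixed, and that $\mu_1,\mu_2$ ignore the latents. Then Assumption 2 holds with $H=E^1$ and $\Psi(z)=\Phi(z/\sqrt{2-\Sigma_{12}^2})$, and part 3 follows. The threshold is then $\gamma\asymp1$ for two snapshots and for $T_*$ snapshots alike.

### 4.3 Autoregressive Case

We now let closure act on the observed edges, so that the edges it creates take part in later closure.

**Assumption 3.** Given the latents and the past, the $A^t_{ij}$ are independent Bernoulli variables with means

$$\pi^t_{ij}=\Psi\big(\mu_t(\xi_i,\xi_j,A_{ij}^{t-1})+\gamma\,\Gamma(R^{t-1})_{ij}\big).$$

Here $R^t=A^t-\bar w^t$, where $\bar w^t$ is the mean of $A^t$ given the latents when $\gamma=0$, and $A^0=R^0=0$. The link $\Psi:\mathbb R\to(0,1)$ is twice continuously differentiable. The $\mu_t$ are symmetric in the latents, $|\mu_t|\le\bar\mu$, and $0<\gamma\le\gamma_0$.

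**Theorem 4.1.** *Let $P$ satisfy Assumption 3. There are constants $c,C>0$, depending only on $\Psi,\bar\mu,\gamma_0$, and a law $P'$ satisfying Assumption 1 with $\Sigma=I$ and closure strength at most $C\gamma$, such that*

$$\mathrm{KL}(P'\|P)\le C\omega,\qquad \omega:=T\gamma^2(\gamma^2+e^{-cn}).$$

*Consequently $\mathcal R(P)\to1$ if $\omega\to0$, and $\liminf\mathcal R(P)>0$ if $\omega$ is bounded.*

For a logistic or probit link, with fixed $\mu_1,\mu_2$ that ignore the latents, Assumption 2 holds with $H=R^1$. For fixed $T\geq2$, the threshold in this model is therefore again $\gamma\asymp1$.

## 5 Discussion

Conditional independence of the edges is a much weaker restriction than it appears. In the models of Theorem 3.1, closure of bounded strength cannot be told apart consistently from latent structure over any realistic window. Evidence for such closure must come from assumptions on the latent structure, such as smoothness or invariance in time, which our imitating graphons are not required to satisfy. Conversely, the tests of Section 3.3 show that the unrestricted model can be falsified.

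Several questions remain open. We have not extended the exponential horizon to the recursive model of Assumption 3, and do not know whether it can be refuted when $\gamma$ is bounded and $T\gamma^4\to\infty$. Theorem 3.3 uses observed strengths, so the binary probit model may resist refutation for even longer. Finally, we have not identified the constant in the exponent, or the thresholds for sparse binary networks.

## References

Aldous, D. (1981). Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* 11.

Bercovici, H. and Voiculescu, D. (1995). Superconvergence to the central limit and failure of the Cramér theorem for free random variables. *Probab. Theory Related Fields* 103.

Bresler, G., Guo, C. and Polyanskiy, Y. (2023). Algorithmic decorrelation and planted clique in dependent random graphs: the case of extra triangles. arXiv:2305.09995.

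Brézin, E. and Hikami, S. (2001). Characteristic polynomials of real symmetric random matrices. *Comm. Math. Phys.* 223.

Chang, J., Fang, Q., Kolaczyk, E., MacDonald, P. and Yao, Q. (2024). Autoregressive networks with dependent edges. arXiv:2404.15654.

Chételat, D. and Wells, M. (2019). The middle-scale asymptotics of Wishart matrices. *Ann. Statist.* 47.

Dano, K., Graham, B. and Sbai Sassi, Y. (2026). Homophily and transitivity in dynamic network formation. arXiv:2609.14049.

Desrosiers, P. (2009). Duality in random matrix ensembles for all β. *Nuclear Phys. B* 817.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8.

Dufour, C. and Olhede, S. (2026). Decorated graphons for temporal network estimation. arXiv:2607.23145.

Gao, W. Y. and Niu, Y. (2026). Identification in dynamic dyadic network formation models with fixed effects. arXiv:2604.07488.

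Granovetter, M. (1973). The strength of weak ties. *Amer. J. Sociol.* 78.

Hoover, D. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.

Hutter, M. (2022). Testing independence of exchangeable random variables. arXiv:2210.12392.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Shalizi, C. and Thomas, A. (2011). Homophily and contagion are generically confounded in observational social network studies. *Sociol. Methods Res.* 40.

Ver Steeg, G. and Galstyan, A. (2011). A sequence of relaxations constraining hidden variable models. arXiv:1106.1636.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Volfovsky, A. and Airoldi, E. (2016). Sharp total variation bounds for finitely exchangeable arrays. *Statist. Probab. Lett.* 114.

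---

# Supplement

Appendix A proves the imitation results, Appendix B analyzes the tests, and Appendix C treats the autoregressive model. We write $\tau=\gamma/n$ and $\|\cdot\|$ for the operator norm. A GOE matrix is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.

## A Proofs of Imitation

### A.1 Main Result

The argument rests on the following decomposition, which is proved in Appendix A.2.

**Lemma A.1.** *Let $d,m,N$ be positive integers with $d\le N$, $2m\le N$ and $40\lambda\tau\sqrt N\le1$. Put*

$$O^t=\tau\sum_{l=1}^{2m}g_l^t(g_l^t)^\top,\qquad g^t_l\in\mathbb R^d,$$

*where the series $(g^t_{li})_{t\le T}$ are i.i.d. $N(0,\Sigma)$ over $(l,i)$. There are random symmetric matrices $(\tilde X^t)_{t\le T}$, independent of $g$, such that $(\tilde X^t+O^t)_{t\le T}$ is within total variation distance $Te^{-N}$ of $T$ independent GOE matrices.*

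*Proof of Theorem 3.1.* Take $C=6400$. Let $N$ be the largest integer such that $N-n$ is even and $40\lambda\tau\sqrt N\le1$. The hypothesis gives $N\ge3n$ and $N\ge n^2/(C\lambda^2\gamma^2)$.

**Step 1: The population.** Draw strengths $E_{uv}$ for all pairs in $[N]$. Independently, draw $\tilde X$ from Lemma A.1 with $d=N$ and $2m=N-n$. For $u\neq v$, set

$$\tilde S^t_{uv}=\tilde X^t_{uv}+\tau\sum_{l=1}^NE^t_{ul}E^t_{vl}.$$

Fix distinct $u_1,\dots,u_n\in[N]$, and restrict the arrays to these nodes. The terms with $l\in\{u_1,\dots,u_n\}$ give the closure term in (1). The other $2m$ terms have the law of the corresponding entries of $O$, and are independent of $\tilde X$ and of the restricted strengths. By Lemma A.1, the restriction of $(E,\tilde S)$ is within $Te^{-N}$ of the law of $(E,S)$ in Assumption 1.

**Step 2: The graphon.** Identify $[0,1]$ with $[0,1]\times[N]$ by a measure-preserving map. Given the population, define

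$$W((x,u),(y,v))=\Pi(x,y,E_{uv},\tilde S_{uv})\qquad(u\ne v),$$

and let $W$ be any fixed law when $u=v$. Let $Q$ be the average of $Q_W$ over the population.

The $n$ sampled indices are distinct with probability $\prod_{i<n}(1-i/N)\ge e^{-n^2/N}$, and Step 1 applies conditionally on any distinct values. Hence

$$Q\phi\ge e^{-n^2/N}(P\phi-Te^{-N}),$$

which gives (2). Finally, $Q\phi\le\alpha(\phi)$, and adding $P(1-\phi)$ gives the bound on the risk. ∎

### A.2 Decomposition of a Gaussian Matrix

By Cramér's theorem, the decomposition in Lemma A.1 cannot be exact. We first solve the problem exactly with a signed measure, and then show that its negative part is small. The signed density comes from the duality between real and quaternionic characteristic polynomials (Brézin and Hikami, 2001; Desrosiers, 2009), of which we prove the version needed here. A related failure of Cramér's theorem occurs in free probability (Bercovici and Voiculescu, 1995).

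For quaternionic matrices, $\operatorname{tr}$ denotes the real part of the trace. Let $X^1,\dots,X^T$ be GOE matrices of size $d$. These are standard Gaussian for the inner product $\langle X,X'\rangle=\frac12\operatorname{tr}XX'$. Let $Y^1,\dots,Y^T$ be standard Gaussian in the space of $m\times m$ quaternionic Hermitian matrices with inner product $\operatorname{tr}YY'$. All these matrices are independent.

With $v_t$ the columns of $\Sigma^{1/2}$, put

$$M(X,Y)=I-\tau\sum_{t=1}^Tv_tv_t^\top\otimes\big(X^t\otimes I_m+I_d\otimes Y^t\big).$$

Let $F(X,Y)$ be the product of the $Tdm$ real eigenvalues of this quaternionic Hermitian matrix. By Newton's identities, $F$ is a real polynomial in the entries. Its square is the ordinary determinant of the complex representation of $M$.

**Lemma A.2.** *For all complex symmetric matrices $\Theta^1,\dots,\Theta^T$,*

$$\mathbb E F(X+\Theta,Y)=\det\Big(I-\tau\sum_tv_tv_t^\top\otimes\Theta^t\Big)^m.$$

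**Lemma A.3.** *Let $\mathcal B$ be the event that some $\|X^t\|$ or $\|Y^t\|$ exceeds $20\sqrt N$. Then $\mathbb E[|F|\mathbf 1_{\mathcal B}]\le3Te^{-7N}\,\mathbb E|F|$.*

*Proof of Lemma A.1.* We may assume $Te^{-N}<1$. Define a finite signed measure $\nu$ by $\int f\,d\nu=\mathbb E[f(X)F(X,Y)]$. For real symmetric $\Theta^t$, Gaussian translation and Lemma A.2 give

$$\int e^{i\sum_t\langle\Theta^t,X^t\rangle}d\nu=e^{-\frac12\sum_t\langle\Theta^t,\Theta^t\rangle}\det\Big(I-i\tau\sum_tv_tv_t^\top\otimes\Theta^t\Big)^m .$$

On the other hand, $\sum_t\langle\Theta^t,O^t\rangle$ is a sum of $2m$ independent quadratic forms in standard Gaussian vectors, each with matrix $\frac\tau2\sum_tv_tv_t^\top\otimes\Theta^t$. The characteristic function of $O$ is therefore the same determinant raised to the power $-m$. Thus the convolution of $\nu$ with the law of $O$ is exactly the law of $T$ independent GOE matrices.

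Outside $\mathcal B$ we have $\|I-M\|\le40\tau\lambda\sqrt N\le1$, so $F\ge0$. Put $\delta=3Te^{-7N}\le1/4$. Since $\mathbb EF=1$, Lemma A.3 gives $\mathbb EF_-\le\delta(1+2\mathbb EF_-)$, and so $\mathbb EF_-\le2\delta$.

Let $\tilde X$ have the law of $X$ under the density $F_+/\mathbb EF_+$. This density differs from $F$ in $L^1$ by $2\mathbb EF_-\le4\delta\le Te^{-N}$. Convolution does not increase the total variation norm, which concludes the proof. ∎

*Proof of Lemma A.2.* We show that $F$ is harmonic in $(X^t,Y^t)$ for each $t$. The mean value property then gives $\mathbb EF(X+\Theta,Y)=F(\Theta,0)$ for real $\Theta$. The identity extends to complex $\Theta$ because both sides are polynomials.

It suffices to work where $M$ is invertible. Put $G=(v_t^\top\otimes I)M^{-1}(v_t\otimes I)$. The second derivative of $F$, when $X^t\otimes I+I\otimes Y^t$ moves in a direction $D$, is

$$\tau^2F\,\{(\operatorname{tr}GD)^2-\operatorname{tr}GDGD\}.$$

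The Laplacian is the sum of the expectations of this expression over $D=X\otimes I$ and over $D=I\otimes Y$, where $X$ and $Y$ now denote fresh copies of the two Gaussian matrices. For real $A,A'$ and quaternionic $B,B'$, we have

$$\mathbb E[\operatorname{tr}AX\operatorname{tr}A'X]=\operatorname{tr}A(A'+A'^\top),\qquad\mathbb E[XA'X]=(\operatorname{tr}A')I+A'^\top,$$

$$\mathbb E[\operatorname{tr}BY\operatorname{tr}B'Y]=\tfrac12\operatorname{tr}B(B'+B'^*),\qquad\mathbb E[YB'Y]=2(\operatorname{tr}B')I-B'^*.$$

For the last identity, write $Y$ as the Hermitian part of a matrix with i.i.d. standard real components. Then use $\sum_eeq\bar e=4\operatorname{Re}q$ and $\sum_eeqe=-2\bar q$, where $e$ runs over the four quaternion units.

Since $G$ is Hermitian, it is a sum of terms $A\otimes B$ with $A^\top=sA$ and $B^*=sB$, where $s=\pm1$. By bilinearity, it is enough to consider two such terms $A\otimes B$ and $A'\otimes B'$. Let $s$ be the sign of the second, and write

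$$a=\operatorname{tr}AA',\quad\bar a=\operatorname{tr}A\operatorname{tr}A',\quad b=\operatorname{tr}BB',\quad\bar b=\operatorname{tr}B\operatorname{tr}B'.$$

The two expectations contribute

$$(1+s)a\bar b-(\bar a+sa)b\qquad\text{and}\qquad\tfrac{1+s}2\,\bar ab-a(2\bar b-sb).$$

Their sum is $(s-1)(a\bar b+\bar ab/2)$. This vanishes for $s=1$. It also vanishes for $s=-1$, because then $\bar a=\bar b=0$. ∎

*Proof of Lemma A.3.* Let $h$ be a real polynomial of degree at most $N$, and let $g$ be a centered Gaussian variable of variance at most $2$. Hypercontractivity gives $\|h(g)\|_4\le3^{N/2}\|h(g)\|_2$ (Janson, 1997, Chapter 5). By Hölder's inequality, $\|h(g)\|_2\le3^N\|h(g)\|_1$. The Cauchy–Schwarz inequality now yields

$$\mathbb E\big[|h(g)|\mathbf 1\{|g|>10\sqrt N\}\big]\le\sqrt2\,3^Ne^{-25N/2}\,\mathbb E|h(g)|.\tag{A.1}$$

Fix $t$ and a unit vector $u\in\mathbb R^d$. Write $X^t=g\,uu^\top+X^\perp$, where $g=u^\top X^tu$ is independent of $X^\perp$. Varying $g$ perturbs $M$ by a matrix of quaternionic rank at most $m$. So $F$ is a polynomial in $g$ of degree at most $m$, and (A.1) applies conditionally on all other variables.

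The same argument applies to $g=u^*Y^tu$ for a quaternionic unit vector $u$, with degree at most $d$.

Each of the two unit spheres has real dimension less than $2N$, and so has a $1/4$-net with at most $9^{2N}$ points. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on such a net. A union bound gives the factor $2\sqrt2\,T\,243^Ne^{-25N/2}\le3Te^{-7N}$. ∎

### A.3 Strengths with Non-zero Mean

*Proof of Proposition 3.1.* The snapshots are independent, so we construct a population separately for each $t$ and drop this index. Put $\eta_i'=\eta_i+\tau\theta\sum_kE_{ik}$. Then

$$S_{ij}=Z_{ij}+\gamma\Gamma(E)_{ij}+\eta'_i+\eta_j'-2\tau\theta E_{ij}+\tau\theta^2(n-2).$$

It therefore suffices to extend the triple $(E,\,Z+\gamma\Gamma(E),\,\eta')$ to a population.

Take $N=\lfloor n^2/(8000\lambda^2\gamma^2)\rfloor$, which is at least $2n$ for large $C$, and $m=\lceil\lambda^2(N-n)\rceil$. Apply Lemma A.1 to one snapshot, with covariance bound $1$ and with $\lceil4\lambda^2N\rceil$ in place of $N$. This gives a matrix $\tilde X$ indexed by $\{0,\dots,N\}$.

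Draw, independently, strengths $E$ on $[N]$, a variable $\chi\sim\chi^2_{2m}$, and $2m-(N-n)$ standard Gaussian vectors $h_l\in\mathbb R^N$. With $r=(\chi-(N-n)\theta^2/\sigma^2)_+^{1/2}$, set

$$\tilde S_{uv}=\tilde X_{uv}+\tau\sum_lE_{ul}E_{vl}+\tau\sum_lh_{lu}h_{lv},\qquad\tilde\eta_u=\tau\theta\sum_lE_{ul}+\sigma(\tilde X_{0u}+\tau rh_{1u}).$$

Restrict to $n$ fixed nodes. The unsampled nodes and the $h_l$ together supply $2m$ independent standard Gaussian vectors $g_l$. They contribute $\tau\sum_lg_lg_l^\top$ to $\tilde S$ and $\sigma\tau\sum_lc_lg_l$ to $\tilde\eta$, for a vector $c$ independent of $g$.

We have $|c|^2=\chi$ unless $\chi<m$, an event of probability at most $e^{-m/6}$. By rotation invariance, the joint law of the two contributions depends on $c$ only through $|c|$. Up to that error, we may therefore take $c$ to be standard Gaussian. The contributions, with the second divided by $\sigma$, are then off-diagonal entries of the matrix $O$ built from the vectors $(c_l,g_l)$.

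Lemma A.1 shows that the restriction has the required law, up to an error $2e^{-N/12}$ per snapshot. Step 2 of the proof of Theorem 3.1 completes the argument. ∎

## B Proofs of Refutation

### B.1 Two Snapshots

**Lemma B.1.** *Let $y_1,\dots,y_m$ be i.i.d. vectors with $|y_k|^2\le L$, where $m\geq2$, and define $U,V$ as in Section 3.3. Then $\mathbb P(U<-x\sqrt V-x^2L)\le11/x$ for all $x>0$.*

*Proof.* Let $M=\mathbb Ey_1y_1^\top$, and put

$$\vartheta=\mathbb EU=m(m-1)|\mathbb Ey_1|^2,\qquad s^2=\mathbb EV=m(m-1)\|M\|_F^2.$$

We may assume $s>0$ and $x>11$. For a symmetric kernel $h$,

$$\operatorname{Var}\sum_{k\ne l}h(y_k,y_l)\le4m(m-1)(m-2)\,\mathbb E[\mathbb E(h\mid y_1)^2]+2m(m-1)\,\mathbb Eh^2.$$

For $U$, we have $\mathbb E[\mathbb E(h\mid y_1)^2]\le|\mathbb Ey_1|^2\|M\|_F$. For $V$, we have $\mathbb E(h\mid y_1)=y_1^\top My_1\le L\|M\|_F$, with mean $\|M\|_F^2$. Since $(m-2)\|M\|_F\le s$, it follows that

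$$\operatorname{Var}U\le4\vartheta s+2s^2,\qquad\operatorname{Var}V\le4Ls^3+2L^2s^2.$$

Chebyshev's inequality gives, for $z>0$,

$$\mathbb P(U\le-zs)\le\frac{4\vartheta s+2s^2}{(\vartheta+zs)^2}\le\frac1z+\frac2{z^2}.$$

If $s\le xL$, take $z=x$. Otherwise $\mathbb P(V<s^2/4)\le\frac{16}9(4/x+2/x^2)$, and we take $z=x/2$. In both cases the total is at most $11/x$. ∎

*Proof of Theorem 3.2.* Under $Q_W$, condition on the latents and edges within $I$. The $y_k$ are then i.i.d. with $|y_k|^2\le n^2$, so Lemma B.1 bounds the size.

For the power, let $U_0,V_0$ be the statistics computed from the vectors $(R_{ik}R_{jk})_{i<j\in I}$. Products of $R$ along distinct four-cycles are orthogonal, so $U_0=O_P(n^2)$ and $V_0=O_P(n^4)$. Define

$$Y_{ij}=\sum_{k\in J}R_{ik}R_{jk},\qquad \mathcal T=\sum_{i<j\in I}A^2_{ij}Y_{ij}.$$

Then

$$U=U_0-\frac{2(m-1)}n\mathcal T+O(n^2),\qquad V\le2V_0+O(n^4).$$

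Let $X=n\Gamma(H)$, and let $\pi_{ij}$ be the conditional mean of $A^2_{ij}$. A Taylor expansion gives

$$\mathcal T=\sum Y_{ij}(A^2_{ij}-\pi_{ij})+\sum Y_{ij}\Psi(u_{ij})+\tau\sum\Psi'(u_{ij})Y_{ij}X_{ij}+O\Big(\tau^2\sum|Y_{ij}|X_{ij}^2\Big).$$

The first sum is $O_P(n^{3/2})$ by conditional independence. The $Y_{ij}$ are centered, uncorrelated, and independent of the variables within $I$, so the second sum is also $O_P(n^{3/2})$. The last term is $O_P(\gamma^2n^{3/2})$.

In the third sum, split $X=X^I+X^J$ according to the set containing the common contact. The part involving $X^I$ is $O_P(n^2)$, again because the $Y_{ij}$ are uncorrelated. The part involving $X^J$ has mean

$$\binom{|I|}2\,m\,\mathbb E[\Psi'(u_{12})]\operatorname{Cov}(A^1_{12},H_{12})^2\asymp n^3.$$

Its summands have second moment $O(n^2)$ and are independent for disjoint pairs, so its variance is $O(n^5)$.

Therefore $\mathcal T=(c+o_P(1))\gamma n^2$ for some $c>0$, and $U=-(c+o_P(1))\gamma n^2$. For $x=\gamma^{1/4}$, the rejection threshold is $O_P(\gamma^{1/2}n^2)$, so the power tends to one. ∎

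### B.2 Exponentially Many Snapshots

*Proof of Theorem 3.3.* Under $Q_W$, condition on $\xi_1,\xi_2$ and $A_{12}$, so that $w_3,\dots,w_n$ are i.i.d. Let $\nu(w)$ be the probability that an independent copy lies within $2b$ of $w$ in the supremum norm.

Given $w_3,\dots,w_{n-1}$, the first condition in (3) requires $w_n$ to lie in a certain ball of radius $b$. Fix $\delta\in(0,1)$. The event that this ball has probability at most $\delta$ and contains $w_n$ has probability at most $\delta$. If the ball has larger probability and contains $w_n$, then $\nu(w_n)>\delta$.

Given a value of $w_n$ with $\nu(w_n)>\delta$, the second condition in (3) has probability at most $(1-\delta)^{n-3}$. The size is thus at most $\delta+(1-\delta)^{n-3}$. Take $\delta=(\log n)/(n-3)$; the claim is trivial if this is at least one.

Under $P$, the first condition is $\|Z_{12}\|_\infty\le b$, which fails with probability at most $2/T$. For the second, fix $k$. Since $\Sigma\succeq\lambda^{-1}I$, we can write

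$$E^t_{1n}=a_t+\lambda^{-1/2}G_t,\qquad E^t_{2n}=a_t'+\lambda^{-1/2}G_t',$$

with i.i.d. standard normal $G_t,G'_t$ independent of $a,a'$. Condition on $a,a'$ and $w_k$.

The alternating sum of $w_n^t-w_k^t$ over the four sign changes of $(G_t,G_t')$ equals $4\tau G_tG'_t/\lambda$. So at least one of the four values has modulus at least $\tau|G_tG_t'|/\lambda$. Using $\mathbb P(|G_t|>y)\ge c'e^{-y^2}$, we obtain

$$\mathbb P(|w^t_n-w^t_k|>2b)\ge\tfrac14\mathbb P(|G_tG_t'|>2\lambda b/\tau)\ge c\,e^{-4\lambda b/\tau}\ge c\,T^{-1/2}.$$

The last step uses the lower bound on $\log T$. These events are conditionally independent over $t$, so all of them fail with probability at most $\exp(-c\sqrt T)$. A union bound over $k$ concludes the proof. ∎

## C Proof for the Autoregressive Case

In this appendix, $e$ denotes a pair of nodes, and constants depend only on $\Psi,\bar\mu,\gamma_0$.

### C.1 Construction and Main Result

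Choose $\epsilon>0$ and $\bar g\ge1$ such that $\epsilon\le\Psi\le1-\epsilon$ and $|\Psi'|\le\bar g$ on $[-\bar\mu-\gamma_0,\bar\mu+\gamma_0]$. Put $\rho=1-\epsilon$. Let $q^t_e$ and $g^t_e$ be the values of $\Psi$ and $\Psi'$ at $\mu_t(\xi_i,\xi_j,A_e^{t-1})$, and let $D^t_e=A^t_e-q^t_e$.

Since $q_e^t$ is affine in $A_e^{t-1}$, with slope at most $\rho$ in modulus, we have

$$R^t_e=\sum_{s\le t}\rho_e^{s,t}D^s_e,\qquad|\rho^{s,t}_e|\le\rho^{t-s},\tag{C.1}$$

where the coefficients depend only on the latents.

Let $G^{t,r}_e$ be i.i.d. standard normal for $1\le t\le T$ and $r\geq0$. Put $a_r=(\epsilon\rho^r)^{1/2}$ and $E^t=\sum_{r\ge0}a_rG^{t,r}$. Define $S$ by (1) with a strength $\gamma'$ chosen below, and set $E^0=S^0=0$. Under $P'$, we draw $A^s_e$ successively with probability

$$q^s_e+q^s_e(1-q^s_e)\sum_{t=s}^Tb^{s,t}_e\operatorname{sgn}G^{t,t-s}_e+\frac{\epsilon g^s_e}{4\bar g}\sin S^{s-1}_e,\tag{C.2}$$

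where

$$b_e^{s,t}=\frac{\kappa\,\rho_e^{s,t}}{a_{t-s}\,\mathbb E|G^{1,0}_e|},\qquad\gamma'=\frac{4\exp(1/2)\,\bar g\,\gamma}{\epsilon\kappa^2}.$$

The constant $\kappa\in(0,1]$ is chosen so small that $\sum_t|b^{s,t}_e|\le\epsilon/4$. Then (C.2) lies in $[\epsilon/2,1-\epsilon/2]$. The variables $G_e$ can be sampled from their conditional law given $E_e$, separately for each pair. Hence $P'$ satisfies Assumption 1 with $\Sigma=I$.

All expectations below are under $P'$ unless stated otherwise. We use two lemmas.

**Lemma C.1.** *Uniformly in $t$, we have $\mathbb E\,\Gamma(R^t)_e^4\le Cn^{-2}$ and $\mathbb P(\|R^t\|^2>Cn)\le C\exp(-cn)$.*

**Lemma C.2.** *Let $\Xi^t=\Gamma(E^t)-\kappa^2\Gamma(R^t)$ and $M^t=\mathbb E[\Xi^t\mid\xi,A]$. Then*

$$\sum_t\mathbb E\|M^t\|_F^2\le CT\{\gamma^2+\exp(-cn)\}.$$

*Proof of Theorem 4.1.* Order the variables $A^s_e$ by time and then by pair. Let $\mathcal H$ be generated by the latents and the variables preceding $A^s_e$.

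The $G_e^{t,t-s}$ with $t\ge s$ are independent of $\mathcal H$. For $s\geq2$, the noise $Z_e^{s-1}$ is independent of $(\mathcal H,E^{s-1})$, and $\mathbb E\sin(z+Z_e^{s-1})=\exp(-1/2)\sin z$. Therefore

$$P'(A^s_e=1\mid\mathcal H)=q^s_e+\frac{\gamma g^s_e}{\kappa^2\gamma'}\,\mathbb E\big[\sin(\gamma'\Gamma(E^{s-1})_e)\mid\mathcal H\big].$$

Expanding the sine and the link gives

$$P'(A^s_e=1\mid\mathcal H)-\pi^s_e=\frac{\gamma g_e^s}{\kappa^2}\mathbb E[M_e^{s-1}\mid\mathcal H]+O\Big(\gamma^2\,\mathbb E[\Gamma(E^{s-1})_e^2\mid\mathcal H]+\gamma^2\,\Gamma(R^{s-1})_e^2\Big),$$

with $M^0=0$. By the chain rule, $\mathrm{KL}(P'\|P)$ is at most a constant times the sum of the mean squares of these differences. Jensen's inequality, the two lemmas and $\mathbb E\,\Gamma(E^t)_e^4\le Cn^{-2}$ bound this sum by $C\omega$.

For large $n$, Theorem 3.1 and the inequality $\exp(-x)\le x^{-2}$ give

$$P'\phi\le\exp(C\gamma^2)\,\alpha(\phi)+C\omega/n^4.$$

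If $\omega\to0$, then $\gamma\to0$, and Pinsker's inequality yields $\mathcal R(P)\to1$.

If $\omega$ is bounded and $\alpha(\phi)\to0$ along a subsequence, then $P'\phi\to0$ along it. By data processing,

$$\mathrm{KL}(P'\|P)\ge P'(1-\phi)\log\frac1{P(1-\phi)}-\log2,$$

so $P(1-\phi)$ stays bounded away from zero. ∎

### C.2 Auxiliary Bounds

We use the following standard estimate. A symmetric matrix with independent centered entries of bounded sub-Gaussian norm has operator norm above $C(\sqrt n+x)$ with probability at most $4\exp(-x^2)$ (Vershynin, 2018, Corollary 4.4.8).

In particular, $\mathbb E(\|E^t\|^2-Cn)_+\le C\exp(-cn)$. By Jensen's and Markov's inequalities, any convex combination or conditional expectation of the $\|E^t\|^2$ exceeds $2Cn$ with probability at most $C\exp(-cn)$.

*Proof of Lemma C.1.* Construct $\bar A$ from (C.2) with $\gamma'=0$, using the same $\xi,G,Z$ and the same uniform variables for the Bernoulli draws. Given $\xi$, it follows Assumption 3 without closure. So $\bar R^t=\bar A^t-\bar w^t$ has independent centered entries and satisfies both claims.

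Put $\Delta^t=A^t-\bar A^t$. Given $(\xi,G)$, its entries are independent, and $\delta^t_e=\mathbb P(\Delta_e^t\ne0\mid\xi,G)$ satisfies

$$\delta^t_e\le\rho\,\delta_e^{t-1}+\gamma'|\Gamma(E^{t-1})_e|.$$

Hence $\mathbb E(\delta_e^t)^4\le Cn^{-2}$ and $\|\delta^t\|_F\le Cn^{-1/2}\sum_{s<t}\rho^{t-1-s}\|E^s\|^2$.

For the first claim, use

$$|\Gamma(R^t)_{ij}-\Gamma(\bar R^t)_{ij}|\le\frac1n\sum_k(|\Delta^t_{ik}|+|\Delta^t_{jk}|).$$

Centering the right side conditionally on $(\xi,G)$ shows that its $L^4$ norm is $O(n^{-1/2})$. For the second claim, use

$$\|R^t\|\le\|\bar R^t\|+\|\Delta^t-\mathbb E[\Delta^t\mid\xi,G]\|+\|\delta^t\|_F$$

and the estimates above. ∎

*Proof of Lemma C.2.* Regard $P'$ as a law of $(\xi,G,A)$, and let $P_0'$ be the corresponding law with $\gamma'=0$. The chain rule gives

$$\mathrm{KL}(P'\|P'_0)\le C\gamma^2\sum_{t,e}\mathbb E\,\Gamma(E^t)_e^2\le CTn\gamma^2 .\tag{C.3}$$

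**Step 1: The posterior without closure.** Under $P_0'$ and given $(\xi,A)$, the blocks $(G_e^{t,t-s})_{t\ge s}$, indexed by $(e,s)$, are independent. By (C.2), their densities with respect to the standard Gaussian law are

$$1+D^s_e\sum_tb_e^{s,t}\operatorname{sgn}G_e^{t,t-s}\le2.$$

The remaining $G_e^{t,r}$ stay independent and standard Gaussian. By (C.1) and the choice of $b_e^{s,t}$, the posterior mean of $E^t$ is $\kappa R^t$.

Put $V^t=E^t-\kappa R^t$, and write $\mathbb E_0$ for this posterior expectation. The vectors $V_e=(V^t_e)_t$ are independent and centered. The density bound and $\sum_ra_r^2=1$ give $\mathbb E_0\exp\langle u,V_e\rangle\le\exp(C|u|^2)$ for every $u\in\mathbb R^T$.

**Step 2: An exponential moment.** Let $B$ be symmetric, with no entries linking two coordinates of the same pair $e$. Then

$$\log\mathbb E_0\exp(V^\top BV)\le C\|B\|_F^2\qquad\text{whenever }\|B\|\le c.$$

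This follows from the decoupling argument of Rudelson and Vershynin (2013). Split the pairs at random into two groups. By Jensen's inequality, it suffices to bound the exponential moment of four times the bilinear form between the groups. By Step 1, replacing each group in turn by a Gaussian vector with covariance $2CI$ can only increase this moment. The result is $\prod_i(1-C's_i^2)^{-1/2}$, where the $s_i$ are the singular values of a submatrix of $B$.

For symmetric matrices $\Lambda^t$ with zero diagonal,

$$n\operatorname{tr}(\Lambda^t\Xi^t)=\operatorname{tr}(\Lambda^tV^tV^t)+2\kappa\operatorname{tr}(\Lambda^tR^tV^t).$$

The sum over $t$ of the first terms is a quadratic form of the above type. Its matrix satisfies $\|B\|\le2\max_t\|\Lambda^t\|$ and $\|B\|_F^2\le n\sum_t\|\Lambda^t\|_F^2$. We bound the linear terms by Step 1, and combine the two parts by the Cauchy–Schwarz inequality. When $\max_t\|\Lambda^t\|\le cn$, this gives

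$$\log\mathbb E_0\exp\sum_t\operatorname{tr}(\Lambda^t\Xi^t)\le\frac C{n^2}\sum_t(n+\|R^t\|^2)\|\Lambda^t\|_F^2 .\tag{C.4}$$

**Step 3: Change of measure.** Let $\mathcal G_t$ be the event that both $\|R^t\|^2$ and $\mathbb E[\|E^t\|^2\mid\xi,A]$ are at most $C_1n$. For large $C_1$, its complement has probability at most $C\exp(-cn)$. On $\mathcal G_t$, we have $\|M^t\|\le4C_1$.

Take $\Lambda^t=\beta nM^t\mathbf 1_{\mathcal G_t}$ for a small constant $\beta>0$, and put $\mathcal S=\sum_t\mathbb E[\|M^t\|_F^2\mathbf 1_{\mathcal G_t}]$. Apply the Donsker–Varadhan inequality conditionally on $(\xi,A)$. The expected divergence between the two posteriors is at most the divergence in (C.3). Together with (C.4), this gives

$$\beta n\,\mathcal S\le CTn\gamma^2+C\beta^2n\,\mathcal S.$$

Thus $\mathcal S\le CT\gamma^2$ for small enough $\beta$. Finally, $\mathbb E\|M^t\|_F^4\le Cn^4$, so by the Cauchy–Schwarz inequality the complements of the $\mathcal G_t$ contribute at most $CT\exp(-cn)$. ∎
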